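# How Much Can a Penalty Help Stochastic Proximal AUC Maximization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The AUC maximization algorithm SPAM follows each one-example gradient step with the proximal map of a convex penalty. Its known rates do not improve when the penalty encodes correct knowledge about the solution. We ask how much the best penalty can gain, and we answer this for every set $\Theta\subset\mathbb R^d$ of candidate corrections to an initial model. Let $h_k$ be the metric entropy left in $\Theta$ after its best $k-1$ directions are removed. If $\Theta$ has small radius $r$, then learning it online with stable step sizes takes

$$d+r^{-2}\max_k\sqrt{k\,h_k}$$

examples. This holds up to factors polynomial in $\log d$ and the relative accuracy, which also enter the scale of the entropy. One fixed penalty attains the bound. No sequence of convex penalties improves on it, even one designed from the class means. For symmetric classes such as low-rank matrices, the maximum is the geometric mean of the dimension and the entropy.

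## 1. Introduction

Stochastic proximal methods (Duchi & Singer, 2009) process one example at a time and keep a usable model throughout the run. Prior knowledge, such as low rank or group structure, enters through a convex penalty. For the area under the ROC curve (AUC), whose loss involves pairs of examples, Natole, Ying & Lyu (2018) obtained such a method from the saddle point formulation of Ying et al. (2016). Their algorithm, SPAM, is given the class means and accepts any strongly convex penalty. Its squared error is $\mathcal O(\sigma_*^2\log T/T)$, where $\sigma_*^2$ is the total variance of the gradient at the optimum.

Later work removed the need for known means and for a strongly convex penalty (Liu et al., 2018; Lei & Ying, 2021). Last-iterate bounds for proximal SGD have also been sharpened (Vaidyan et al., 2026; Condat & Richtárik, 2026). These bounds likewise involve the total size of the gradient noise, whose variance is of order $d$ for $d$ standardized features. To resolve a signal of norm $r$, they require at least of order $d/r^2$ examples, whatever the penalty. By comparison, least squares over a net of $N$ candidates requires about $(\log N)/r^2$.

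It is therefore natural to ask how much of this gap SPAM can close when its penalty is chosen as well as possible. In this paper we identify the quantity that decides the matter and call it the *proximal dimension*. We construct a penalty that attains it, and we prove a lower bound for all convex penalties. The penalties may vary with time and need not be separable or symmetric. To our knowledge, no such characterization was previously available for SPAM or for proximal SGD.

Section 2 states the problem and describes the penalty. Section 3 proves the two bounds. Section 4 evaluates them on examples, and Section 5 concludes.

## 2. Formulation and Algorithm

Let $z=(x,y)$ have distribution $\rho$ on $\mathbb R^{1+d}\times\{\pm1\}$. Write $p=\Pr(y=1)$ and $\mu_{\pm1}=\mathbb E[x\mid y=\pm1]$. The square-loss AUC risk is

$$f(w)=p(1-p)\,\mathbb E\big[(1-w^\top(x-x'))^2\mid y=1,\ y'=-1\big].$$

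Denote its Hessian by $H$ and its minimizer by $w^\circ$. After its auxiliary variables are substituted, the gradient estimate of SPAM is

$$G(w;z)=2c_y\,x\,\big[(x-\mu_{-y})^\top w-y\big],\qquad c_1=1-p,\quad c_{-1}=p.$$

It is unbiased for $\nabla f(w)=H(w-w^\circ)$ (Natole et al., 2018, Lemma 1). A *schedule* consists of step sizes $\eta_t>0$ and proper closed convex penalties $\Omega_t$, for $t\le T$. On independent examples $z_t$, SPAM computes

$$w_{t+1}=\operatorname{prox}_{\eta_t\Omega_t}\big(w_t-\eta_tG(w_t;z_t)\big).\tag{1}$$

### 2.1. Learning a Set Online

Fix $M\ge4$ and $0<\lambda\le1/4$. We make two assumptions.

- **(A1)** $\mathbb E[\exp((u^\top x)^2/M^2)\mid y]\le2$ for every unit vector $u$.
- **(A2)** $H\succeq\lambda I$.

Number the coordinates $0,\dots,d$ and identify $\mathbb R^d$ with $e_0^\perp$. Let $\mathbb B$ be its unit ball, and let $0\in\Theta\subset r\mathbb B$ with $0<r\le1$. The run starts at $w_1=e_0/2$. We write $\mathcal P(\Theta)$ for the distributions that satisfy (A1), (A2) and $w^\circ-w_1\in\Theta$.

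The extra coordinate lets distributions share their class means while having different solutions, so that the means do not give away the answer. A schedule is fixed before the run. It may depend on $\Theta$, $T$, $p$ and $\mu_{\pm1}$.

Some control of the intermediate iterates is needed. Without it, one could use no penalty until the last step and then apply a batch estimator. We only ask that a run started at the optimum stay near it on average. Define the weights

$$a_t=\eta_t\prod_{u=t+1}^T(1-\eta_u),$$

which sum to at most one when all $\eta_t\le1$.

**Definition 1.** Let $0<\varepsilon<1$. A schedule *$\varepsilon$-learns* $\Theta$ if $\eta_t\le\varepsilon^2/d$ for all $t$, and

1. $\mathbb E\|w_{T+1}-w^\circ\|^2\le\varepsilon^2r^2$ for every $\rho\in\mathcal P(\Theta)$;
2. $\sum_{t\le T}a_t\,\mathbb E\|w_t-w_1\|^2\le r^2$ for every $\rho\in\mathcal P(\{0\})$.

For fixed $\varepsilon$, the cap on $\eta_t$ is the usual stability range $\eta_t\lesssim1/\mathbb E\|x\|^2$. We show after Theorem 2 that ordinary online guarantees can replace condition 2.

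### 2.2. Proposed Penalty and Interpretation

Let $N(\Theta,\delta)$ be the Euclidean covering number. For $1\le k\le d$, put

$$h_k(\Theta,\delta)=\min\big\{\log|\mathcal N|:\ \Theta\subset E+\mathcal N+\delta\mathbb B,\ \ E\text{ a subspace},\ \dim E<k\big\}.$$

**Definition 2.** The *proximal dimension* of $\Theta$ at scale $\delta$ is

$$D(\Theta,\delta)=\max_{1\le k\le d}\sqrt{k\,h_k(\Theta,\delta)}.$$

Our penalty uses an orthogonal decomposition of $\mathbb R^{1+d}$ into layers $V_j$, with projections $\Pi_j$. Each layer has a finite set $\mathcal N_j\subset V_j$ and a strength $\gamma_j>0$:

$$\Omega(w)=\sum_j\frac{\gamma_j}{2}\operatorname{dist}\big(\Pi_j(w-w_1),\ \operatorname{conv}\mathcal N_j\big)^2.\tag{2}$$

In each layer, the proximal step moves a fraction $\eta\gamma_j/(1+\eta\gamma_j)$ of the way to the nearest point of the convex hull.

A heuristic explains the square root. With $\eta\approx1/T$, noise in $k$ directions grows to norm $r$ within $\ell=T^2r^2/k$ steps. The penalty must remove it on that time scale while keeping the signal. Telling the two apart requires $\ell r^2\gtrsim h_k$, which is $Tr^2\gtrsim\sqrt{kh_k}$.

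**More related work.** For sparse regression, rates with only logarithmic dependence on $d$ are attained by dual averaging methods (Agarwal et al., 2012; Steinhardt et al., 2014). Hard thresholding has been applied to AUC by Yang et al. (2020). These methods are not of the form (1). Oymak & Soltanolkotabi (2016) analyze projected SGD under general convex constraints, and their error floor does not improve with structure.

The closest impossibility results concern other models: methods linear in the gradients (Levy & Duchi, 2019), convex penalties in batch regression (Celentano & Montanari, 2022), and the Lasso posterior (Castillo et al., 2015).

Our upper bound uses perturbed iterates in the manner of Mania et al. (2017). The lower bound adapts the hybrid argument of Bennett et al. (1997) for quantum search. Lemma 4 combines the Gaussian shift proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991) with an operator-norm estimate of the kind used in stochastic localization (Eldan, 2013).

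## 3. Convergence Analysis

The letters $c,C$ denote positive absolute constants, and $K\ge1$ denotes constants depending only on $M$ and $\lambda$. Their values may change between lines. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and use $\|\cdot\|_F$ for the Frobenius norm.

Put $\omega_t=w_t-w_1$ and $\theta=w^\circ-w_1$. Then

$$G(w_t;z_t)=A_t(\omega_t-\theta)-\xi_t,$$

where $A_t=2c_{y_t}x_t(x_t-\mu_{-y_t})^\top$ and $\xi_t=-G(w^\circ;z_t)$. We have $\mathbb EA_t=H$ and $\mathbb E\xi_t=0$. Also $\frac\lambda2\|w^\circ\|^2\le f(0)\le\frac14$. Since products of sub-Gaussian variables are sub-exponential, (A1) gives

$$\|H\|\le K,\qquad \mathbb E\|A_tv\|^2\le Kd\|v\|^2,\qquad \mathbb Ee^{\langle u,\xi_t\rangle}\le e^{K\|u\|^2}\ \text{ for }\|u\|\le1/K.\tag{3}$$

### 3.1. Upper Bound

**Lemma 1.** *Let (2) have at most $L$ layers. Write $d_j=\dim V_j$ and $n_j=\log|\mathcal N_j|$, and let the points of $\mathcal N_j$ have norm at most $r_j$. Suppose that $\kappa>0$ and a constant step size $\eta\le1/(Kd)$ satisfy*

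$$\kappa^2\le r_j,\qquad \eta\,r_j\sqrt{d_jn_j}\le\kappa^3\qquad\text{for all }j.$$

*Take $\gamma_j=\eta d_j/\kappa^2$. Under (A1) and (A2), for every $\bar\theta\in\sum_j\operatorname{conv}\mathcal N_j$ and $t\ge0$,*

$$\mathbb E\|w_{t+1}-w^\circ\|^2\le K\big(e^{-\lambda\eta t}\|\bar\theta\|^2+\|\bar\theta-\theta\|^2+L\kappa^2\big).$$

*Proof.* Let $\Gamma=\sum_j\gamma_j\Pi_j$. Define a filtered noise sequence by $q_1=0$ and

$$q_{t+1}=q_t+\eta\xi_t-\eta\Gamma q_{t+1}.$$

With $\alpha_j=\eta\gamma_j$, we have

$$\gamma_j\Pi_jq_{t+1}=\sum_{l=1}^t\alpha_j(1+\alpha_j)^{-l}\,\Pi_j\xi_{t+1-l}.$$

The coefficients are at most $\alpha_j$ and sum to at most one, so their squares sum to at most $\alpha_j$. Hence $\mathbb E\|\Pi_jq_t\|^2\le Kd_j\alpha_j/\gamma_j^2=K\kappa^2$.

The hypotheses also give $\sqrt{\alpha_jn_j}\le\kappa^2/r_j\le1$. The exponential moment bound in (3) and the standard maximal inequality therefore yield

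$$\mathbb E\max_{v\in\mathcal N_j}\langle\gamma_jq_t,v\rangle\le Kr_j\sqrt{\alpha_jn_j}\le K\kappa^2.\tag{4}$$

Set $u_t=\omega_t-q_t$ and $\hat u=u_t-\eta A_t(\omega_t-\theta)$. Let $\bar\omega$ be the projection of $\omega_{t+1}$ onto $\sum_j\operatorname{conv}\mathcal N_j$. Since $\nabla\Omega(w_{t+1})=\Gamma(\omega_{t+1}-\bar\omega)$, the update becomes

$$u_{t+1}=\hat u-\eta\Gamma(u_{t+1}-\bar\omega).$$

The projection inequality in each layer gives $\langle\Gamma(\omega_{t+1}-\bar\omega),\bar\omega-\bar\theta\rangle\ge0$. Consequently,

$$\langle\Gamma(u_{t+1}-\bar\omega),u_{t+1}-\bar\theta\rangle\ge\langle\Gamma(u_{t+1}-\bar\omega),\bar\omega-\bar\theta\rangle\ge-\langle\Gamma q_{t+1},\bar\omega-\bar\theta\rangle.$$

Using (4) and $\mathbb Eq_{t+1}=0$, we obtain

$$\mathbb E\|u_{t+1}-\bar\theta\|^2\le\mathbb E\|\hat u-\bar\theta\|^2+K\eta L\kappa^2.$$

Now write $X=u_t-\bar\theta$ and $Y=q_t+\bar\theta-\theta$, so that $\omega_t-\theta=X+Y$. Conditionally on the past, (3) and Young's inequality give

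$$\begin{aligned}\mathbb E_t\|\hat u-\bar\theta\|^2&\le\|X\|^2-2\eta\langle X,H(X+Y)\rangle+K\eta^2d\|X+Y\|^2\\&\le(1-\lambda\eta)\|X\|^2+K\eta\|Y\|^2.\end{aligned}$$

Since $\mathbb E\|Y\|^2\le KL\kappa^2+\|\bar\theta-\theta\|^2$, iterating these two inequalities proves the lemma. □

**Theorem 1.** *Let $L=\lfloor\log_2d\rfloor+1$ and $0<\varepsilon<1$. For every $\Theta$, one fixed penalty of the form (2), with a constant step size, $\varepsilon$-learns $\Theta$ whenever*

$$T\ge K\log\frac2\varepsilon\left(\frac d{\varepsilon^2}+\frac{L^{3/2}\,D\big(\Theta,\ \varepsilon r/(K\sqrt L)\big)}{\varepsilon^3r^2}\right).$$

*The statement also holds with the last numerator replaced by $\sqrt{d\log N(\Theta,\varepsilon r/K)}$.*

*Proof.* Put $\kappa=\varepsilon r/(K\sqrt L)$ with $K$ large, and let $D=D(\Theta,\kappa)$. For $0\le j<L$, choose a subspace $E_j$ and a net attaining $h_{2^j}(\Theta,\kappa)$. Then $E_0=\{0\}$. Set $E_L=\mathbb R^{1+d}$.

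Let $V_j$ be the orthogonal complement of $E_0+\dots+E_j$ in $E_0+\dots+E_{j+1}$, omitting trivial layers. Then $V_j\perp E_j$ and $d_j\le2^{j+1}$.

To obtain $\mathcal N_j$, project the $j$th net onto $V_j$ and then onto the ball of radius $r$. For every $\theta\in\Theta$, the point $\Pi_j\theta$ is within $\kappa$ of $\mathcal N_j$. Thus we can choose $\bar\theta$ with $\|\bar\theta-\theta\|^2\le L\kappa^2$. Moreover, $d_jn_j\le2D^2$.

Apply Lemma 1 with $r_j=r$ and

$$\eta=\min\Big\{\frac{\varepsilon^2}{Kd},\ \frac{\kappa^3}{\sqrt2\,rD}\Big\}.$$

This gives condition 1 at the stated horizon. For $\theta=0$, it bounds the error by $\varepsilon^2r^2$ at every time, which gives condition 2. For the last assertion, use a single layer and a net of $\Theta$. □

### 3.2. Lower Bound

Throughout this subsection, $r\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0\le1/4$. We fix a schedule that $\varepsilon$-learns $\Theta$.

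Let $y$ and $\zeta$ be independent uniform signs, and let $g$ be an independent standard Gaussian vector in $\mathbb R^d$. For $\theta\in\Theta$, define $\rho_\theta$ by

$$\bar x=\Big(\frac12+\frac\zeta{\sqrt2}\Big)e_0+g,\qquad S=I-2e_0\theta^\top,\qquad x=yS\bar x.$$

All these distributions have $p=1/2$ and $\mu_{\pm1}=\pm e_0/2$, so they are run with the same schedule. Direct calculation gives

$$H=SS^\top,\qquad w^\circ=w_1+\theta,\qquad \xi=s\,S\bar x,\qquad s=\frac12-\frac\zeta{2\sqrt2}\in\Big[\frac17,1\Big].$$

Assumption (A1) holds with $M=4$, and $H\succeq(1-2r)^2I\succeq I/4$. Thus $\rho_\theta\in\mathcal P(\Theta)$, and the constants in (3) are absolute for these distributions. Also $\|H-I\|\le5r$.

Let $P_t(v)=\operatorname{prox}_{\eta_t\Omega_t}(w_1+v)-w_1$. We will use only that $P_t$ is nonexpansive. We first compare SPAM with a recursion whose noise does not depend on $\theta$:

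$$v^\theta_1=0,\qquad v^\theta_{t+1}=P_t\big((1-\eta_t)v^\theta_t+\eta_t(\theta+s_t\bar x_t)\big).\tag{5}$$

By induction,

$$\|v_t^\theta-v_t^0\|\le r,\qquad \|v_{T+1}^\theta-v_{T+1}^0\|\le r\sum_ta_t.\tag{6}$$

Write $\pi_t=\prod_{u=t}^T(1-\eta_u)$, so that $\pi_{T+1}=1$ and $a_t=\eta_t\pi_{t+1}$.

**Lemma 2.** *We have $\sum_ta_t\mathbb E\|v_t^0\|^2\le Cr^2$. For every $\theta\in\Theta$, we have $\|v_{T+1}^\theta-\theta\|_{L^2}\le C\varepsilon r$.*

*Proof.* Under $\rho_\theta$, the arguments of $P_t$ in (1) and (5) differ by

$$(1-\eta_t)(\omega_t-v_t^\theta)-\eta_t(H-I)(\omega_t-\theta)+\eta_tZ_t,$$

where $Z_t=(H-A_t)(\omega_t-\theta)+s_t(S-I)\bar x_t$. Given the past, $Z_t$ has mean zero and second moment at most $C(d\|\omega_t-\theta\|^2+r^2)$.

For $\eta\le1/4$, we have $\|(1-\eta)X+\eta Y\|^2\le(1-\frac32\eta)\|X\|^2+5\eta\|Y\|^2$. Put $\Delta_t=\mathbb E\|\omega_t-v_t^\theta\|^2$. Since $r\le\varepsilon$ and $\eta_td\le\varepsilon^2$,

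$$\Delta_{t+1}\le(1-\tfrac32\eta_t)\Delta_t+C\eta_t\varepsilon^2\big(r^2+\mathbb E\|\omega_t\|^2\big).$$

Multiplying by $\pi_{t+1}$ and summing gives

$$\Delta_{T+1}+\frac12\sum_ta_t\Delta_t\le C\varepsilon^2\Big(r^2+\sum_ta_t\mathbb E\|\omega_t\|^2\Big).\tag{7}$$

For $\theta=0$, condition 2 bounds the right side by $C\varepsilon^2r^2$, and the first claim follows.

For general $\theta$, (6) gives $\mathbb E\|\omega_t\|^2\le3(\Delta_t+r^2+\mathbb E\|v_t^0\|^2)$. When $\varepsilon_0$ is small, the terms in $\Delta_t$ can be absorbed into the left side of (7). Hence $\Delta_{T+1}\le C\varepsilon^2r^2$, and condition 1 gives the second claim. □

We will use the following consequence of Gaussian integration by parts and Bessel's inequality. If $\phi$ is measurable, vector-valued and of at most linear growth, then

$$\big\|\nabla_v\,\mathbb E\phi(v+\sigma g)\big\|_F=\sigma^{-1}\big\|\mathbb E[\phi(v+\sigma g)g^\top]\big\|_F\le\sigma^{-1}\|\phi(v+\sigma g)\|_{L^2}.\tag{8}$$

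The next lemma says that a successful run must already respond to the signal within short blocks of time.

**Lemma 3.** *Let $n$ be an integer with $1\le n\le\min\{d,T\}$, and put $\sigma^{-2}=49\lceil T/n\rceil$. There is a 1-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ whose smoothing $\Psi(\theta)=\mathbb EF(\theta+\sigma g)$ satisfies*

$$\Psi(0)=0,\qquad \sup_{\theta\in\Theta}\|\Psi(\theta)-\theta\|\le C\sqrt\varepsilon\,r,\qquad \|\nabla\Psi(0)\|_F^2\le\frac{CnTr^2}{\varepsilon^2}.$$

*Proof.* The rescaled iterates $\tilde v_t=\pi_tv_t$ satisfy

$$\tilde v_{t+1}=Q_t\big(\tilde v_t+a_t(\theta+s_t\bar x_t)\big),$$

where $Q_t(v)=\pi_{t+1}P_t(v/\pi_{t+1})$ is nonexpansive. Split time into $n$ consecutive nonempty blocks $I_b$ of length at most $\lceil T/n\rceil$. Put $m_b=\sum_{t\in I_b}a_t$. Call a block *heavy* if $m_b>\varepsilon/n$.

*Hybrid runs.* Let run $b$ use signal $0$ before $I_b$ and signal $\theta$ from the start of $I_b$ onward. Let run $n+1$ use signal $0$ throughout. All runs share their noise.

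For $t\in I_b$, let $\delta_t(\theta)$ be the state of run $b$ minus $\tilde v^0_t$. Let $\delta^{(b)}$ be this difference just after the block. The difference is zero when the block begins, and each step increases its squared norm by at most $2a_t\langle\theta,\delta_t\rangle+a_t^2r^2$. Thus

$$\|\delta^{(b)}\|\le m_br,\qquad \|\delta^{(b)}\|^2\le\sum_{t\in I_b}\big(2a_t\langle\theta,\delta_t(\theta)\rangle+a_t^2r^2\big).\tag{9}$$

Runs $b$ and $b+1$ differ by $\delta^{(b)}$ at the end of $I_b$, and afterwards they receive identical inputs. Hence

$$\|v^\theta_{T+1}-v^0_{T+1}\|\le\sum_b\|\delta^{(b)}\|.$$

Blocks that are not heavy contribute at most $\varepsilon r$. By Lemma 2,

$$\sum_{b\text{ heavy}}\|\delta^{(b)}\|_{L^2}\ge\|\theta\|-C\varepsilon r.$$

Let $\Pi$ be the projection onto $\mathbb R^d$. For all $\theta\in\mathbb R^d$, define

$$\Psi(\theta)=\sum_{b\text{ heavy}}\frac2{m_b}\sum_{t\in I_b}a_t\,\Pi\,\mathbb E\delta_t(\theta).$$

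For $\theta\in\Theta$, Cauchy–Schwarz with $\sum_bm_b\le1$, followed by (9), gives

$$\|\theta\|^2-C\varepsilon r^2\le\sum_{b\text{ heavy}}\frac{\mathbb E\|\delta^{(b)}\|^2}{m_b}\le\langle\theta,\Psi(\theta)\rangle+nr^2\max_ta_t.\tag{10}$$

The last term is at most $\varepsilon^2r^2$, because $n\le d$ and $a_t\le\varepsilon^2/d$.

*Gaussian smoothing.* Fix a block and condition on its signs $\zeta_u$. Since $s_u\ge1/7$, we have $\operatorname{diag}(s_u^2)_{u\in I_b}\succeq\sigma^2\mathbf 1\mathbf 1^\top$. The noise in this block therefore has the joint law of $(\sigma g+\xi'_u)_{u\in I_b}$, where $g$ is a standard Gaussian in $\mathbb R^d$, independent of $(\xi'_u)$ and of the past.

For $t\in I_b$, run the recursion with inputs $v+\xi'_u$ inside the block and with zero signal before it. Let $\phi_t(v)$ be the expectation of $\Pi\tilde v_t$ in this run. Then

$$\Pi\,\mathbb E\delta_t(\theta)=\mathbb E\phi_t(\theta+\sigma g)-\mathbb E\phi_t(\sigma g).$$

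The Lipschitz constant of $\phi_t$ is at most $\sum_{u\in I_b,\,u<t}a_u$. Within a block, $2\sum_{u<t}a_ua_t\le m_b^2$. Therefore

$$F=\sum_{b\text{ heavy}}\frac2{m_b}\sum_{t\in I_b}a_t\big(\phi_t-\mathbb E\phi_t(\sigma g)\big)$$

is 1-Lipschitz, and its smoothing is $\Psi$. In particular $\|\Psi(\theta)\|\le\|\theta\|$. By (10),

$$\|\Psi(\theta)-\theta\|^2\le2\|\theta\|^2-2\langle\theta,\Psi(\theta)\rangle\le C\varepsilon r^2.$$

Finally, Jensen's inequality gives $\|\phi_t(\sigma g)\|_{L^2}\le\|v_t^0\|_{L^2}$. By (8) and Lemma 2,

$$\|\nabla\Psi(0)\|_F\le\frac{2n}{\varepsilon\sigma}\sum_ta_t\|v_t^0\|_{L^2}\le\frac{Cnr}{\varepsilon\sigma}.$$

Since $\sigma^{-2}\le98T/n$, this proves the last bound. □

We now show that the nonlinear part of a smoothed Lipschitz map has small entropy. Three known inequalities are needed. Matrix norms without a subscript are operator norms.

- **(P)** (Pisier, 1986.) If $U$ is a smooth matrix-valued function with bounded derivative, then $\mathbb E\|U(g)-\mathbb EU(g)\|\le\frac\pi2\mathbb E\|\sum_ig'_i\,\partial_iU(g)\|$, where $g'$ is an independent copy of $g$.
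- **(T)** (Tropp, 2015, Theorem 4.1.1.) If $d\times d$ matrices satisfy $\|\sum_iU_iU_i^\top\|\le v$ and $\|\sum_iU_i^\top U_i\|\le v$, then $\mathbb E\|\sum_ig_iU_i\|\le\sqrt{2v\log2d}$.
- **(S)** (Sudakov's inequality; Ledoux & Talagrand, 1991.) For every matrix $U$, $\log N(U\mathbb B,\delta)\le C\|U\|_F^2/\delta^2$.

**Lemma 4.** *Let $F:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz, and let $\Psi(\theta)=\mathbb EF(\theta+\sigma g)$. For $0<\delta\le1$, the set*

$$\mathcal R=\{\Psi(\theta)-\Psi(0)-\nabla\Psi(0)\theta:\ \|\theta\|\le r\}$$

*satisfies*

$$\log N(\mathcal R,5\delta r)\le\frac{Cr^2\log2d}{\sigma^2\delta^4}.$$

*If $r\le\delta\sigma$, then $\mathcal R\subset\delta r\mathbb B$.*

*Proof.* By rescaling, take $\sigma=1$ and replace $r$ by $R=r/\sigma$. Write $J=\nabla\Psi$, so that $\|J\|\le1$. The elements of $\mathcal R$ are

$$\int_0^1\big(J(u\theta)-J(0)\big)\theta\,du.\tag{11}$$

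Applying (8) to $F(\cdot+\theta)-F(\cdot)$ gives

$$\|J(\theta)-J(0)\|_F\le\|\theta\|.\tag{12}$$

This settles both claims when $R\le\delta$. Assume now that $R>\delta$.

*Stability of the Jacobian.* Put $\tau=\delta/(6\sqrt{\log2d})$ and $\nu=\sqrt{1-\tau^2}$. Let $\tilde J(v)=\mathbb E\nabla F(v+\nu g)$, so that $J(\theta)=\mathbb E\tilde J(\theta+\tau g)$. For a unit vector $u$, apply (8) to $(\nabla F)u$ and to $(\nabla F)^\top u$. This gives

$$\sum_i\|(\partial_i\tilde J)u\|^2\le\nu^{-2},\qquad \sum_i\|(\partial_i\tilde J)^\top u\|^2\le\nu^{-2}.$$

By (P) and (T),

$$\mathbb E\|\tilde J(\theta+\tau g)-J(\theta)\|\le\frac{\pi\tau}{2\nu}\sqrt{2\log2d}\le\frac\delta2.$$

*Counting Jacobians.* By Markov's inequality, the set

$$\mathcal A_\theta=\{v:\ \|\tilde J(v)-J(\theta)\|\le\delta\}$$

contains $\theta+\tau g$ with probability at least $1/2$. The likelihood ratio of $\theta+\tau g$ with respect to $\tau g$ has second moment $e^{\|\theta\|^2/\tau^2}$. Cauchy–Schwarz then gives $\Pr(\tau g\in\mathcal A_\theta)\ge\frac14e^{-R^2/\tau^2}$.

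The sets $\mathcal A_\theta$ and $\mathcal A_{\theta'}$ are disjoint when $\|J(\theta)-J(\theta')\|>2\delta$. Hence $\{J(\theta):\|\theta\|\le R\}$ contains a $2\delta$-net, in operator norm, of size at most $4e^{R^2/\tau^2}$.

*Covering the remainder.* The integrand in (11) has norm at most $2R$. Sampling $m=\lceil\delta^{-2}\rceil$ independent values of $u$ shows that some average of $m$ integrands is within $2\delta R$ of the integral. Replacing each Jacobian by a net point costs another $2\delta R$.

Thus every element of $\mathcal R$ is within $4\delta R$ of some $U\theta$, where $U$ belongs to a list of at most $(4e^{R^2/\tau^2})^m$ matrices. By (12), each has $\|U\|_F\le R$. By (S), each set $U(R\mathbb B)$ is covered by $e^{CR^2/\delta^2}$ balls of radius $\delta R$. Multiplying these counts and using $R>\delta$ proves the lemma. □

**Theorem 2.** *There are absolute constants $\varepsilon_0,c,C_0>0$ with the following property. Let $r\le\varepsilon\le\varepsilon_0$, and suppose that $D=D(\Theta,C_0\sqrt\varepsilon\,r)$ is nonzero. Every schedule that $\varepsilon$-learns $\Theta$ has*

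$$T\ge\max\left\{d,\ \frac{c\,\varepsilon^3D}{r^2\sqrt{\log2d}}\right\}.$$

*The same holds if the proximal maps are replaced by arbitrary nonexpansive maps.*

*Proof.* If $T<d$, then $\sum_ta_t\le\varepsilon^2$. By (6) and Lemma 2, we get $\Theta\subset C\varepsilon r\mathbb B$, and so $D=0$ for large $C_0$. Hence $T\ge d$.

Fix $1\le n\le d$. Take $\Psi$ from Lemma 3 and apply Lemma 4 with $\delta=\sqrt\varepsilon$. This gives a finite set $\mathcal N$ with

$$\Theta\subset\nabla\Psi(0)(r\mathbb B)+\mathcal N+C\sqrt\varepsilon\,r\mathbb B,\qquad \log|\mathcal N|\le\frac{CTr^2\log2d}{n\varepsilon^2}.\tag{13}$$

Put $k_0=C_1Tr^2/\varepsilon^3$. By Lemma 3, we may choose an absolute $C_1\ge49$ so that $\|\nabla\Psi(0)\|_F^2\le\varepsilon nk_0$. Let $E$ be spanned by the left singular vectors of $\nabla\Psi(0)$ whose singular values exceed $\sqrt\varepsilon$. Then

$$\dim E\le nk_0,\qquad \nabla\Psi(0)(r\mathbb B)\subset E+\sqrt\varepsilon\,r\mathbb B.$$

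Suppose that $k_0<1$, and take $n=1$. Then $E=\{0\}$ and $r^2/\sigma^2=49Tr^2\le\varepsilon$. Lemma 4 lets us take $\mathcal N=\{0\}$, which again gives $D=0$. Hence $k_0\ge1$.

Now fix $k\le d$ and write $h_k=h_k(\Theta,C_0\sqrt\varepsilon\,r)$.

If $k>k_0$, take the largest $n$ with $nk_0<k$. Then $1\le n\le d$ and $n\ge k/(2k_0)$. By (13),

$$kh_k\le\frac{Ck_0Tr^2\log2d}{\varepsilon^2}\le Ck_0^2\log2d.$$

If $k\le k_0$, take $n=1$. By (S), the set $\nabla\Psi(0)(r\mathbb B)$ is covered by $e^{Ck_0}$ balls of radius $\sqrt\varepsilon\,r$. Together with (13), this gives $h_k\le Ck_0\log2d$, so the same bound on $kh_k$ holds.

Therefore $D\le Ck_0\sqrt{\log2d}$, which proves the theorem. □

The proof uses condition 2 only under $\rho_0$. There it follows from either of two ordinary guarantees.

- **Decaying steps.** Suppose $\eta_t=b/(t+t_0)$ with $b\ge1$, where $t_0$ makes the steps respect the cap. Then $a_t\le b/T$, so an average squared error of at most $r^2/b$ suffices.
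- **A fixed penalty and a constant step.** Suppose condition 1 continues to hold after time $T$. Under $\rho_0$, each update is nonexpansive in mean square, by (3). Comparing the run with one restarted from $w_1$ at time $T+1$ gives
$$\|\omega_t\|_{L^2}\le\|\omega_{T+t}\|_{L^2}+\|\omega_{T+1}\|_{L^2}\le2\varepsilon r.$$
In this case no assumption on the early iterates is needed.

## 4. Examples

We first treat classes that have no preferred direction.

**Corollary 1.** *Suppose $\Theta$ is invariant under a compact group of orthogonal maps acting irreducibly on $\mathbb R^d$. For $0<\delta\le1$,*

$$\frac{\delta^2d}{2}\log\frac{N(\Theta,4\delta r)}2\ \le\ D(\Theta,\delta r)^2\ \le\ d\log N(\Theta,\delta r).$$

*Proof.* The upper bound is immediate. For the lower bound, take $k=\lfloor\delta^2d/2\rfloor+1$, and let $E$ and $\mathcal N$ attain $h_k(\Theta,\delta r)$.

For a Haar-distributed group element $O$, irreducibility gives $\mathbb E\|\Pi_EO\theta\|^2\le\delta^2r^2/2$. With probability at least $1/2$, the point $O\theta$ is therefore within $2\delta r$ of $\Pi_{E^\perp}\mathcal N$.

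Take a maximal subset of $\Theta$ with pairwise distances greater than $4\delta r$. For some $O$, at least half of its points have this property. No two of them can share a net point, so $|\mathcal N|\ge N(\Theta,4\delta r)/2$. □

Table 1 follows from Corollary 1, Theorem 2, the last assertion of Theorem 1 and standard covering numbers. In each row, the relevant group consists of the orthogonal maps preserving the class.

*Table 1. The coefficient of $r^{-2}$ in the number of examples. The accuracy $\varepsilon$ is a small constant, the tensor order is fixed, and logarithms are omitted.*

| Class, within the ball of radius $r$ | Dimension | SPAM, best penalty | Entropy |
|---|---|---|---|
| $s$ active groups of size $m$ | $d$ | $\sqrt{smd}$ | $sm$ |
| $n\times n$ matrices of rank at most $q$ | $n^2$ | $q^{1/2}n^{3/2}$ | $qn$ |
| Rank-one tensors of order $m$ on $\mathbb R^n$ | $n^m$ | $n^{(m+1)/2}$ | $n$ |

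Without symmetry, the lower bound still limits the gain over the simplest penalty, a subspace constraint. The cost of that constraint is governed by the dimension of the subspace. Up to the change in accuracy, no convex penalty improves on it more than quadratically.

**Corollary 2.** *Let $r\le\varepsilon\le\varepsilon_0$. If a schedule $\varepsilon$-learns $\Theta$, then $\Theta$ lies within $2C_0\sqrt\varepsilon\,r$ of a subspace of dimension at most $C(Tr^2)^2\varepsilon^{-6}\log2d$.*

*Proof.* With $D$ as in Theorem 2, put $k=\lfloor D^2/\log2\rfloor+1$. If $k>d$, take $\mathbb R^d$. Otherwise $h_k<\log2$, so the corresponding net is a single point. Since $0\in\Theta$, doubling the radius lets us move that point to the origin. Theorem 2 bounds $D^2$. □

The last example uses several layers. Let $d=2^m-1$, and split the coordinates into levels of size $2^j$. Consider the Besov body

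$$\mathcal K_\alpha=\{\theta:\ \|\theta_{\text{level }j}\|_1\le2^{-\alpha j}\text{ for all }j\},$$

which has smoothness $\alpha+\frac12$. Fix a small absolute constant $\varepsilon_1$. For a schedule with $\eta_t\le\varepsilon_1^2/d$, take the larger of the worst-case left sides of conditions 1 and 2, with $\Theta=\mathcal K_\alpha$. Let $\mathcal E_T$ be the infimum of this quantity over schedules.

**Corollary 3.** *Fix $1/4<\alpha\le1/2$, and put $d_*=T^{2/(1+4\alpha)}$. If $d_*\le d\le T/\log^2T$ and $T$ is large, then*

$$\mathcal E_T=T^{-4\alpha/(1+4\alpha)}$$

*up to constants and powers of $\log T$.*

*Proof.* For the upper bound, use the levels and the coordinate $e_0$ as layers. On levels with $2^j\le d_*$, take $\mathcal N_j=\{\pm2^{-\alpha j}e_i\}$, where $i$ ranges over the level. On the other layers, take $\mathcal N_j=\{0\}$ and $r_j=1$. Truncating $\theta$ gives $\|\bar\theta-\theta\|^2\le Cd_*^{-2\alpha}$.

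Set $\eta=K\log T/T$. Since $d_*^{1/2-\alpha}/T=d_*^{-3\alpha}$, Lemma 1 applies with $\kappa=Kd_*^{-\alpha}\sqrt{\log T}$. It gives $\mathcal E_T\le Kd_*^{-2\alpha}\log^2T$.

For the lower bound, choose the level with $d_*/2<2^j\le d_*$. Put $r^4=c\,2^j/(T^2\log2d)$, and let $\Theta$ consist of $0$ and the vectors $re_i$ of that level. Since $d_*/T^2=d_*^{-4\alpha}$, we have $\Theta\subset\mathcal K_\alpha$.

Any subspace within $r/2$ of every point of $\Theta$ has dimension at least $\frac34\,2^j$. For small $c$, Corollary 2 therefore shows that no schedule $\varepsilon_1$-learns $\Theta$. Hence $\mathcal E_T\ge\varepsilon_1^2r^2$. □

In the Gaussian sequence model, the minimax exponent for this body is $(2\alpha+1)/(2\alpha+2)$, and the best exponent for linear estimators is $2\alpha/(2\alpha+1)$ (Donoho & Johnstone, 1998). For $1/4<\alpha<1/2$, the exponent in Corollary 3 lies strictly between them. It reaches the minimax exponent at $\alpha=1/2$, which is the smoothness of functions of bounded variation.

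## 5. Conclusion

We determined, for every set of candidate solutions, how much the best convex penalty can help SPAM in online use. The answer is the proximal dimension, which combines linear approximation with metric entropy.

Several questions remain. First, the two theorems evaluate this dimension at different scales, $\varepsilon r/\sqrt{\log d}$ and $\sqrt\varepsilon\,r$. The gap costs only logarithms in Section 4, but it may matter for other sets. Second, the lower bound concerns the square-loss solution, step sizes in the stable range, and schedules fixed before the run. It does not cover larger steps or penalties adapted to the stream. Finally, the proximal map of (2) is cheap for the $\ell_1$ balls in Corollary 3, but it can be expensive in general. It would be useful to know for which sets an optimal penalty keeps the cost of an iteration linear in $d$.
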